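# Structural Limits of Multi-Sender Index Coding: The Value of Side-Information on No Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unicast index coding with $k$ senders, where every message is stored at $d$ or more senders. Distributing the messages raises the optimal broadcast rate by a factor of at most $k/d$. With one sender, side-information arcs that lie on no directed cycle are known to be useless. We show that, for a fixed fraction $d/k$ and sufficiently many senders, such arcs can be worth this entire factor. We construct instances whose rate is arbitrarily close to the single-sender rate, and becomes arbitrarily close to $k/d$ times that rate when those arcs are deleted. In this regime, the message placement and the whole single-sender capacity region therefore give no better worst-case estimate than the elementary bounds.

We then prove three separations that are linear or nearly linear in $k$ for suitable $d$. Two instances can have the same single-sender rate on every union of their sub-problems, yet have rates that differ by a factor $\Omega(k/\log k)$. Non-interacting problems can be served jointly at a cost $k^{1-o(1)}$ times smaller than separately. Requiring each bit to be decoded from one sender costs, in the worst case, exactly a factor $k/d$ for $d\ge2$ and $(k+1)/2$ for $d=1$. Our converses hold for non-linear codes of any message length.

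## I. Introduction

Suppose that several servers share a noiseless broadcast link, and that each stores part of a library of messages. Every receiver wants one message and has cached some others, called its *side-information*. The servers wish to meet all demands with as few transmitted bits as possible. With one server, this is the index-coding problem of Birk and Kol [2]. With several, it is multi-sender index coding.

The single-sender problem has a useful structural theory. Non-interacting parts can be solved separately, and arcs of the side-information digraph that lie on no cycle can be discarded. A natural plan for several senders is to carry this theory over, and to express the optimal rate through single-sender quantities. This paper determines how far from the truth that plan can be.

### A. Prior works

Ong, Ho and Lim [3] introduced the multi-sender problem, and their codes already combine messages from different strongly connected components. Inner and outer bounds for links of fixed capacities were developed in [4]–[6]. The single-sender structural results above are due to Tahmasbi, Shahrasbi and Gohari [7]. Arbabjolfaei and Kim [8] extended them to generalized lexicographic products.

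Thapa, Ong, Johnson and Li [1] began a structural theory for two senders. They grouped the messages by the senders that hold them, and expressed the optimal rate through the single-sender rates of the groups. Arunachala, Aggarwal and Rajan [9] completed these formulas for fully-participated interactions. It was observed in [1], [4] that an arc on no cycle can matter when there are several senders. In the example of [1, Sec. VII], deleting such an arc raises the rate from 2 to 3. Three directions were left open in [1]: critical arcs, more senders, and cyclic partially-participated interactions.

In the related model of embedded index coding, Porter and Wootters [10] introduced *task-based* codes, where each receiver listens to one sender. Haviv [11] showed that this restriction can increase the codelength quadratically.

### B. Our work and contributions

Let every message be held by at least $d$ of the $k$ senders.

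1. **Determining the value of arcs on no cycle (Theorem 1, Corollary 1).** Fix $\mu\in(0,1]$ and let $d=\lceil\mu k\rceil$. The largest factor by which deleting these arcs can raise the rate tends to $1/\mu$ as $k\to\infty$. The same limit is the best factor within which the placement and the single-sender capacity region determine the rate. This is our main result.

2. **Ruling out formulas in the rates of the sub-problems (Theorem 2).** With arbitrary interactions and placements, the single-sender rates of all unions of sub-problems determine the rate within a factor $(k+1)/2$. They do not determine it within any factor below $k/(e(\ln k+2))$.

3. **Showing that non-interacting problems are far from additive (Theorem 3).** Joint coding of non-interacting cliques can gain a factor $k^{1-o(1)}$. For an infinite family of pairs $(k,d)$, it gains $(1-o(1))k/d$, which is the most possible.

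4. **Finding the exact cost of task-based coding (Theorem 4).** We obtain the worst-case ratio for every $k\ge2$ and every $d$.

Our constructions use known storage codes: zigzag and permutation codes [12], [13], lifted codes [14], and multiplicity codes [15]. We turn them into index codes by the familiar device of transposing a linear code. The nested sets in our main converse are in the spirit of Csirmaz's bound for secret sharing [16].

## II. Problem Definitions and Graphical Representation

### A. Problem setup

Write $[k]=\{1,\dots,k\}$. There is one receiver and one message $x_v\in\{0,1\}^t$ for each vertex $v\in V$ of a digraph $D$. Receiver $u$ wants $x_u$, and it knows $x_v$ exactly when $(u,v)$ is an arc. A *placement* $\tau$ assigns to each $v$ the non-empty set $\tau(v)\subseteq[k]$ of senders that hold $x_v$. We call $(D,\tau)$ a *$(k,d)$-instance* if $|\tau(v)|\ge d$ for all $v$.

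**Definition 1 (Optimal broadcast rate).** In an index code, sender $s$ broadcasts a $p_s$-bit function $C_s$ of the messages it holds. Each receiver must recover its message, without error, from $C=(C_1,\dots,C_k)$ and its side-information. The optimal broadcast rate $\beta(D,\tau)$ is the infimum of $\sum_sp_s/t$ over all $t$ and all codes. When one sender holds everything, we write $\beta(D)$.

Codes over other finite alphabets can be converted to binary codes with arbitrarily small loss of rate. For $T\subseteq[k]$, we write
$$C_T=(C_s)_{s\in T},\qquad \bar T=[k]\setminus T,\qquad p(T)=\sum_{s\in T}p_s,\qquad V(T)=\{v:\tau(v)\subseteq T\},$$
and $P=p([k])$.

**Definition 2 (Task-based code).** A code is task-based if each bit of each $x_v$ can be recovered by receiver $v$ from its side-information and a single $C_s$. Different bits may use different senders. The optimal rate of such codes is $\beta^{\rm tb}(D,\tau)$.

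### B. Sub-problems and their interactions

Let $D[W]$ be the sub-digraph induced by $W\subseteq V$. Given a partition of $V$, the *interaction digraph* has the parts as vertices, with an arc from one part to another whenever $D$ has such an arc. Let $D^\circ$ be obtained from $D$ by deleting every arc that lies on no directed cycle.

We use two single-sender facts [7], [8, Sec. III].

- **(S1)** If a partition $W_1,\dots,W_n$ has an acyclic interaction digraph, then $\beta(D)=\sum_j\beta(D[W_j])$. Moreover, $D$ and $D^\circ$ have the same capacity region, that is, the same achievable tuples of possibly unequal message rates. In particular, $\beta(D[W])=\beta(D^\circ[W])$ for all $W$.
- **(S2)** If $V$ is partitioned into $W_1,W_2$ and all arcs between them are present in both directions, then $\beta(D)=\max_j\beta(D[W_j])$.

Following [1], the *sub-problems* of $(D,\tau)$ are the sub-digraphs on which $\tau$ is constant, one for each value of $\tau$.

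**Definition 3 (Profile).** The profile of $(D,\tau)$ consists of the interaction digraph of its sub-problems and the numbers $\beta(D[\tau^{-1}(\mathcal F)])$, for all families $\mathcal F$ of subsets of $[k]$.

The formulas for $\beta(D,\tau)$ in [1], [9] are functions of the profile.

## III. A General Bound and the Main Results

Put $\rho(k,1)=(k+1)/2$, and $\rho(k,d)=k/d$ for $d\ge2$. Define the cut-set value
$$\Lambda=\min\Big\{\sum_sR_s:\ R_s\ge0,\ \ \sum_{s\in T}R_s\ge\beta(D[V(T)])\text{ for all }T\subseteq[k]\Big\}.$$

**Proposition 1.** Every $(k,d)$-instance satisfies $\beta(D,\tau)\le(k/d)\beta(D)$ and
$$\beta(D)\le\Lambda\le\beta(D,\tau)\le\beta^{\rm tb}(D,\tau)\le\rho(k,d)\Lambda .$$
If a partition $W_1,\dots,W_n$ has an acyclic interaction digraph, then also $\sum_j\beta(D[W_j],\tau)\le\rho(k,d)\Lambda$.

*Proof.* Taking $T=[k]$ gives $\beta(D)\le\Lambda$. If the messages outside $V(T)$ are fixed, then $C_{\bar T}$ is constant and $C_T$ is an index code for $D[V(T)]$. Hence $R_s=p_s/t$ is feasible, and $\Lambda\le\beta(D,\tau)$.

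Cut each message into $d$ equal pieces and assign them to $d$ different senders holding it. Let each sender use a single-sender code on its pieces. This task-based scheme has rate at most $(k/d)\beta(D)$.

For the bound $(k+1)\Lambda/2$, take an optimal $R$ and label the senders so that $R_1\le\dots\le R_k$. Sender $s$ serves the messages with $\max\tau(v)=s$, all of which lie in $V([s])$. By Chebyshev's sum inequality, the rate is at most
$$\sum_s\beta(D[V([s])])\le\sum_s(k+1-s)R_s\le\frac{k+1}2\Lambda .$$

For the last assertion, use the same assignment within each $W_j$ and add the rates using (S1). ∎

The value $\Lambda$ depends only on the profile, and it is the same for $D$ and $D^\circ$. Thus $\rho(k,d)$ bounds each of the four ratios in Table I. Our results show that each of them reaches this bound, exactly or asymptotically.

**Table I. Ratios attained by $(k,d)$-instances.**

| Ratio | Value attained | Regime |
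|---|---|---|
| $\beta(D^\circ,\tau)/\beta(D,\tau)$ | $(1-o(1))k/d$ | $d=\lceil\mu k\rceil$, $\mu$ fixed, $k\to\infty$ |
| Between instances with equal profiles | $(1-o(1))k/d$ | $d/\log k\to\infty$ |
| Separate to joint coding of non-interacting parts | $(1-o(1))k/d$ | $d=2^h-1$, $k=2^{hm}$, $m\ge2$ fixed, $h\to\infty$ |
| $\beta^{\rm tb}(D,\tau)/\beta(D,\tau)$ | $\rho(k,d)$ | all $k\ge2$ and $d\le k$ |

## IV. Two Tools

### A. Index codes from storage codes

**Definition 4 (Layered digraph).** A layered digraph is specified by a partition of $V$ into sets $K_j$, $j\in J$, called cliques, and an integer *level* $\lambda(j)$ for each clique. A receiver in $K_j$ knows exactly the other messages of $K_j$ and all messages of lower level.

For a layered digraph, $D^\circ$ is the disjoint union of the cliques, and $\beta(D)=|J|$ by (S1).

**Lemma 1.** Let $D$ be layered and let $\mathbb F$ be a finite field. Write $y=(y_j)_{j\in J}$ with $y_j\in\mathbb F^w$. For each sender $s$, let $E_s$ be a linear map taking $y$ to a vector in $\mathbb F^{n_s}$. Suppose that for every $j$ and every $v\in K_j$ there are matrices $L_{v,s}$ and $Q_{v,j'}$ such that, for all $y$,
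$$\sum_{s\in\tau(v)}L_{v,s}E_s\,y=y_j+\sum_{j':\,\lambda(j')>\lambda(j)}Q_{v,j'}\,y_{j'}.\tag{1}$$
Then $\beta(D,\tau)\le\sum_sn_s/w$.

*Proof.* Take $x_v\in\mathbb F^w$. Sender $s$ transmits $C_s=\sum_{v:\,s\in\tau(v)}L_{v,s}^{\mathsf T}x_v\in\mathbb F^{n_s}$. Every receiver can compute
$$\sum_sE_s^{\mathsf T}C_s=\sum_v\Big(\sum_{s\in\tau(v)}L_{v,s}E_s\Big)^{\mathsf T}x_v .$$
By (1), block $j$ of this vector is $\sum_{v\in K_j}x_v$ plus a linear function of messages of level below $\lambda(j)$. A receiver in $K_j$ knows every term except its own message. ∎

### B. An entropy function

In all converses, the messages $X_v$ are independent and uniform. For a given code and $W\subseteq V$, let $f(W)=H(C\mid X_{V\setminus W})$. This is the set function behind the polymatroidal bounds of [4], [6].

**Lemma 2.** We have $f(\emptyset)=0$, and the following hold.

1. For $v\notin W$, the increment $f(W\cup\{v\})-f(W)$ is non-negative and non-increasing in $W$.
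2. The increment equals $t$ if receiver $v$ knows no message in $W$.
3. If $W\subseteq V(T)$, then $f(W)=H(C_T\mid X_{V\setminus W})\le p(T)$.

*Proof.* By independence, the increment equals $t-H(X_v\mid C,X_{V\setminus(W\cup\{v\})})$. This gives the first two parts. For the third, $C_{\bar T}$ is a function of $X_{V\setminus W}$. ∎

## V. The Value of Arcs on No Cycle

**Theorem 1.** Let $c\ge2$ be an integer, let $k\ge(c^3+c^2)c^{2c^3}$, and let $1\le d\le k$. There is a $(k,d)$-instance $(D,\tau)$ with $\beta(D)=\beta(D^\circ)=c^3$ such that
$$\beta(D,\tau)\le\Big(1+\frac1c\Big)\beta(D)\qquad\text{and}\qquad\beta(D^\circ,\tau)\ge\frac{\beta(D)}{d/k+2/c}.$$

The proof occupies the next three subsections. Messages are arranged along paths that pick one clique from each level. The messages of a path share a small set of senders, which transmits a superposition of them. The arcs between levels let receivers peel this superposition apart.

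Without those arcs, the small set cannot carry the path. The other senders holding a message depend only on the earlier part of the path. They must therefore be prepared for every possible next clique, and this forces the high rate.

### A. The instance

Put $m=r=c^2$, $J=[m]\times[c]$ and $N=|J|=c^3$. The clique $(i,a)\in J$ has level $i$. Let $\Omega=\mathbb Z_r^J$, with unit vectors $e_j$.

Among the $k$ senders, name distinct senders
$$\mathsf s(j,\omega)\quad(j\in J,\ \omega\in\Omega),\qquad\qquad\mathsf p(h,\omega)\quad(h\in\mathbb Z_r,\ \omega\in\Omega).$$
There are $(N+r)r^N\le k$ of them.

A *path* is a sequence $\sigma\in[c]^m$. It visits the cliques $j_i=(i,\sigma_i)$ for $i\in[m]$. For $z\in\mathbb Z_r$ and $i\in[m]$, define
$$\begin{aligned}
U_{\sigma,z}&=\{\omega\in\Omega:\ \omega_{j_1}+\dots+\omega_{j_m}=z\},\\
A_{\sigma,z}&=\{\mathsf s(j,\omega),\ \mathsf p(h,\omega):\ j\in J,\ h\in\mathbb Z_r,\ \omega\in U_{\sigma,z}\},\\
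B_{\sigma,i}&=\{\mathsf s(j_{i'},\omega):\ i'<i,\ \omega\in\Omega\}.
\end{aligned}$$
The sets $B_{\sigma,i}$ increase with $i$, and $B_{\sigma,i}$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.

There is one vertex $(\sigma,z,Z,i)$ for each path $\sigma$, each $z\in\mathbb Z_r$, each $d$-subset $Z\subseteq[k]$ and each $i\in[m]$. It belongs to the clique $K_{(i,\sigma_i)}$, and
$$\tau(\sigma,z,Z,i)=A_{\sigma,z}\cup B_{\sigma,i}\cup Z.$$
Let $D$ be the resulting layered digraph. Then $(D,\tau)$ is a $(k,d)$-instance, and $\beta(D)=\beta(D^\circ)=N$.

### B. A code that uses the arcs between levels

**Lemma 3.** $\beta(D,\tau)\le N+r$.

*Proof.* We apply Lemma 1 over $\mathbb F_2$, with $w=|\Omega|$ and $y_j:\Omega\to\mathbb F_2$. We use parities of the zigzag form [12], [13]:
$$E_{\mathsf s(j,\omega)}\,y=y_j(\omega),\qquad E_{\mathsf p(h,\omega)}\,y=\sum_{j\in J}y_j(\omega+he_j).$$
All other senders have $n_s=0$. Hence $\sum_sn_s/w=N+r$.

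Fix a vertex $(\sigma,z,Z,i)$. Take $\omega\in U_{\sigma,z}$ and $h\in\mathbb Z_r$. The sender $\mathsf p(h,\omega)$ lies in $A_{\sigma,z}$. Two kinds of terms can be cancelled from its parity.

- If $j$ is not on the path, then $\omega+he_j\in U_{\sigma,z}$. So $y_j(\omega+he_j)$ is the symbol of a sender in $A_{\sigma,z}$.
- If $j=j_{i'}$ with $i'<i$, then $y_j(\omega+he_j)$ is the symbol of a sender in $B_{\sigma,i}$.

What remains is
$$y_{j_i}(\omega+he_{j_i})+\sum_{i'>i}y_{j_{i'}}(\omega+he_{j_{i'}}).$$
The map $(\omega,h)\mapsto\omega+he_{j_i}$ is a bijection from $U_{\sigma,z}\times\mathbb Z_r$ onto $\Omega$. We therefore obtain every coordinate of $y_{j_i}$, up to terms of higher level. This is (1). ∎

### C. A converse without the arcs between levels

Fix any code for $(D^\circ,\tau)$. Order $J$ lexicographically, so that higher levels come later. Let $X_{>j}$ be the messages of all cliques after $j$. For $T\subseteq[k]$, define
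$$\pi_j(T)=H(X_{K_j}\mid X_{>j},C_{\bar T})-H(X_{K_j}\mid X_{>j},C).$$
This measures what the senders in $T$ add, about clique $j$, to the transmissions of the others.

**Lemma 4.** The following hold.

1. $\pi_j(T)$ is non-decreasing in $T$.
2. $\sum_{j\in J}\pi_j(T)\le p(T)$.
3. If $v\in K_j$, then $\pi_j(T)\ge H(X_v\mid X_{K_j\setminus\{v\}},X_{>j},C_{\bar T})$.

*Proof.* Enlarging $T$ removes conditioning from the first entropy, which gives part 1. By the chain rule, the sum in part 2 equals $I(X_V;C_T\mid C_{\bar T})\le p(T)$. For part 3,
$$\pi_j(T)=I(X_{K_j};C_T\mid X_{>j},C_{\bar T})\ge I(X_v;C_T\mid X_{K_j\setminus\{v\}},X_{>j},C_{\bar T}).$$
In $D^\circ$, receiver $v$ decodes from $C$ and $X_{K_j\setminus\{v\}}$. So the last term equals the stated entropy. ∎

**Lemma 5.** Fix $\sigma,z,Z$, and put $T_i=B_{\sigma,i}\cup Z$. Then
$$\sum_{i=1}^m\pi_{(i,\sigma_i)}(T_i)\ge mt-p(A_{\sigma,z}).\tag{2}$$

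*Proof.* Write $A=A_{\sigma,z}$ and $v_i=(\sigma,z,Z,i)$. Let $Y_i$ consist of all messages except $X_{v_1},\dots,X_{v_i}$.

The vertices $v_1,\dots,v_{i-1}$ have level below $i$. Hence $Y_i$ contains $X_{K_{j_i}\setminus\{v_i\}}$ and $X_{>j_i}$.

The sets $T_i$ are nested, so a sender outside $A\cup T_i$ holds none of $X_{v_1},\dots,X_{v_i}$. Hence $C_{\bar T_i}$ is a function of $(C_A,Y_i)$.

By Lemma 4(3), it follows that $\pi_{j_i}(T_i)\ge H(X_{v_i}\mid C_A,Y_i)$. Since $Y_i=(Y_m,X_{v_{i+1}},\dots,X_{v_m})$, the chain rule gives
$$\sum_{i=1}^mH(X_{v_i}\mid C_A,Y_i)=H(X_{v_1},\dots,X_{v_m}\mid C_A,Y_m)\ge mt-p(A).\qquad∎$$

*Proof of Theorem 1.* Lemma 3 gives the first inequality, because $r=N/c$.

For the second, choose $\sigma$, $z$ and $Z$ independently and uniformly. Then $\sigma_i$ is independent of $T_i$. Using this and Lemma 4(1),
$$\mathbb E\,\pi_{(i,\sigma_i)}(T_i)=\frac1c\sum_{a=1}^c\mathbb E\,\pi_{(i,a)}(T_i)\le\frac1c\sum_{a=1}^c\mathbb E\,\pi_{(i,a)}(T_m).$$
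Sum over $i$, and apply (2) and Lemma 4(2):
$$mt\le\mathbb E\,p(A_{\sigma,z})+\frac1c\,\mathbb E\,p(T_m).$$
A given sender lies in $A_{\sigma,z}$ with probability at most $1/r$. It lies in $B_{\sigma,m}$ with probability at most $1/c$, and in $Z$ with probability $d/k$. Multiplying by $c$, we get
$$Nt\le\Big(\frac cr+\frac1c+\frac dk\Big)P=\Big(\frac dk+\frac2c\Big)P.\qquad∎$$

### D. Consequences

Say that a quantity $F$ *estimates the rate within $\gamma$* on a class of instances if $F\le\beta(D,\tau)\le\gamma F$ throughout the class.

**Corollary 1.** Fix $\mu\in(0,1]$ and let $d=\lceil\mu k\rceil$. As $k\to\infty$, both of the following tend to $1/\mu$:

1. the supremum of $\beta(D^\circ,\tau)/\beta(D,\tau)$ over $(k,d)$-instances;
2. the infimum of those $\gamma$ for which some function of $\tau$ and the single-sender capacity region of $D$ estimates the rate within $\gamma$ on $(k,d)$-instances.

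*Proof.* By (S1), such a function takes the same value on $(D,\tau)$ and $(D^\circ,\tau)$. So the first quantity is at most the second. The choice $F=\beta(D)$ shows that the second is at most $k/d\le1/\mu$. By Theorem 1, the lower limit of the first is at least $[(1+1/c)(\mu+2/c)]^{-1}$ for every $c$. ∎

Theorem 1 needs very many senders. The next result applies to every $k$. Its construction is modelled on symmetrical multilevel diversity coding [17]. For $k=2$ it gives the factor $3/2$ seen in [1], which is optimal by Proposition 1.

**Proposition 2.** For every $k$, some $k$-sender instance has $\beta(D^\circ,\tau)/\beta(D,\tau)\ge1+\frac12+\dots+\frac1k$.

*Proof.* Take one vertex $v_T$, with $\tau(v_T)=T$, for each non-empty $T\subseteq[k]$. Let $D$ be layered, with one clique $K_j=\{v_T:|T|=j\}$ at each level $j$. Choose distinct elements $\alpha_s$ of a finite field, and put $E_sy=\sum_jy_j\alpha_s^{j-1}$. Vandermonde matrices are invertible, so (1) holds and $\beta(D,\tau)\le k$.

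Now take a code for $(D^\circ,\tau)$. Let $|T|=j$ and $W=V(T)\setminus\{v_T\}$. By Lemma 2,
$$f(V(T))=t+f(W),\qquad f(W)=\sum_{s\in T}H(C_s\mid C_{T\cap[s-1]},X_{V\setminus W}).$$
For $s'\in T$, expand $f(V(T\setminus\{s'\}))$ in the same way. There is more conditioning, so no term increases, and the term $s=s'$ vanishes. Hence
$$\sum_{s'\in T}f(V(T\setminus\{s'\}))\le(j-1)f(W).$$
Let $\phi_j$ be the average of $f(V(T))$ over $|T|=j$. Then $\phi_1=t$, and $\phi_j/j\ge t/j+\phi_{j-1}/(j-1)$ for $j\ge2$. Thus $P\ge\phi_k\ge kt\sum_{j\le k}1/j$. ∎

## VI. Separations of Nearly Linear Order in the Number of Senders

### A. Formulas in the rates of the sub-problems

**Theorem 2.** For $1\le d\le k$ and $\varepsilon>0$, there are two $(k,d)$-instances $(D,\tau_1)$ and $(D,\tau_2)$, with the same digraph and the same profile, such that
$$\frac{\beta(D,\tau_1)}{\beta(D,\tau_2)}\ge\frac{k^{1-1/d}}{d+1}-\varepsilon .$$

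*Proof.* See Appendix A. ∎

**Corollary 2.** Let $k\ge2$. The best factor within which a function of the profile estimates the rate of all $k$-sender instances lies between $k/(e(\ln k+2))$ and $(k+1)/2$. On $(k,d)$-instances with $d/\log k\to\infty$, the best factor is $(1-o(1))k/d$.

*Proof.* The upper bounds come from $F=\Lambda$. The lower bounds come from Theorem 2, with $d=\lceil\ln k\rceil$ for the first statement. ∎

### B. Non-interacting problems

If each of several non-interacting problems is held entirely by some sender, their rates add, by (S1). This can fail when the problems are spread over the senders.

**Example 1.** Take two non-interacting cliques $\{1,2\}$ and $\{3,4\}$, and three senders holding $\{x_1,x_3\}$, $\{x_3,x_2\}$ and $\{x_2,x_4\}$. Each clique alone has rate 2. If each sender transmits the sum of its messages, all receivers obtain $x_1\oplus x_2$ and $x_3\oplus x_4$. The joint rate is at most 3.

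**Theorem 3.** Let $q$ be a prime power, $m\ge1$, $k=q^m$ and $d=q-1$. There are $(k,d)$-instances consisting of non-interacting cliques $K_j$ whose gain
$$g=\frac{\sum_j\beta(D[K_j],\tau)}{\beta(D,\tau)}$$
satisfies, respectively:

1. $g\ge k/(4^mq)$, for all $q$ and $m$;
2. $g=(1-o(1))k/d$, when $m\ge2$ is fixed and $q\to\infty$ through powers of two.

Consequently, for every $k\ge2$, some $k$-sender instance has $g\ge k\,2^{-5\sqrt{\log_2k}-1}$.

*Proof.* See Appendix B. ∎

### C. Task-based codes

**Theorem 4.** For $k\ge2$ and $1\le d\le k$, the maximum of $\beta^{\rm tb}(D,\tau)/\beta(D,\tau)$ over $(k,d)$-instances is $\rho(k,d)$.

*Proof.* See Appendix C. ∎

## VII. Discussions

- *The direction of the arcs matters.* Lemma 4(3) remains true if receiver $v\in K_j$ also knows $X_{>j}$. The lower bound of Theorem 1 therefore also holds for the digraph obtained by reversing every arc of $D$.
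- *Zero error is not the cause.* If each receiver may err with probability $\varepsilon$, Fano's inequality weakens Lemma 4(3) by at most $1+\varepsilon t$. The two bounds of Theorem 1 thus also hold under the vanishing-error criterion of [4], [6].
- *The single-sender problems are trivial.* In Theorems 1 and 3, an optimal single-sender code sends one sum per clique. The separations arise from the placement, and not from any difficulty in single-sender coding.

## VIII. Concluding Remarks and Open Problems

When every message is stored at a fixed fraction of many senders, side-information that one sender cannot use may remove essentially the whole cost of distribution. For arbitrary placements, both separate coding of non-interacting parts and estimation from the rates of the sub-problems can be wrong by a factor nearly linear in the number of senders.

The following questions remain open.

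- **Arcs on no cycle under arbitrary placements.** Their worst-case value lies between $\sum_{j\le k}1/j$ and $(k+1)/2$. We do not know whether it is polynomial in $k$.
- **The logarithm in Corollary 2.** By Proposition 1, a separation of order $k$ would need messages held by a bounded number of senders.
- **The exact gain from joint coding.** Lemma 1 turns linear codes with many disjoint recovery sets into instances with large gain. Can the gain reach $k/\mathrm{polylog}(k)$?

## Appendix A: Proof of Theorem 2

*The digraph.* Let $M$ be a large integer, and put
$$\ell=M\binom kd,\qquad n=k\ell,\qquad b=\lceil\ell k^{1/d-1}\rceil.$$
Let $G$ be the grid $[n]\times[\ell]$, in which two cells know each other exactly when they share a row or a column.

Let $G'$ have the vertices $(s,h,A)$, where $A$ is a $d$-subset of $[k]$, $s\in A$ and $h\in[b]$. Two of them know each other exactly when they have the same $(s,h)$.

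Form $D$ from $G$ and $G'$ by adding all arcs between them, in both directions.

*The placements.* Both placements put $(s,h,A)$ at the senders in $A$. Under $\tau_1$, each row of $G$ is placed at a $d$-set, and each $d$-set is used for $kM$ rows. Under $\tau_2$, each column is placed at a $d$-set, and each $d$-set is used for $M$ columns.

*The profiles agree.* Every sub-problem meets both $G$ and $G'$, so both interaction digraphs are complete.

Let $\mathcal F$ be a family of $d$-sets with union $T$, and put $\theta=|T|/k$. Its part of $G'$ consists of $b|T|$ non-interacting cliques, and so has rate $b|T|$. Also, $|\mathcal F|\le\theta^d\binom kd$. Under $\tau_1$, its part of $G$ can be covered by rows or by columns. The rate of that part is therefore at most
$$\min\{n\theta^d,\ell\}\le(n\theta^d)^{1/d}\ell^{1-1/d}=\theta\ell k^{1/d}\le b|T|.$$
Under $\tau_2$, its part of $G$ is covered by at most $\ell\theta^d\le b|T|$ columns. By (S2), $\beta(D[\tau_i^{-1}(\mathcal F)])=b|T|$ for $i=1,2$.

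*A code for $\tau_2$.* For $G'$, sender $s$ forms the sums of its $b$ cliques $(s,h)$. For $G$, cut the sum of each column into $d$ pieces, one for each sender holding that column. This gives each sender a string of $t\ell/k\le tb$ bits.

Each sender transmits the XOR of its two strings, padded to equal length. A receiver knows all messages of the other part, so it can remove the string it does not need. Hence $\beta(D,\tau_2)\le kb$.

*A converse for $\tau_1$.* Fix the messages of $G'$, and apply Lemma 2 to the resulting code for $G$. Let $Q_i$ be row $i$, held by the set $A_i$. Put
$$\delta_{ij}=f(Q_i)-f(Q_i\setminus\{(i,j)\}).$$
Since increments are non-increasing, $\sum_j\delta_{ij}\le f(Q_i)\le p(A_i)$.

Fix a column $j$, and let $W_i$ be the union of the first $i$ rows with column $j$ removed. Receiver $(i,j)$ knows nothing in $W_{i-1}$. Hence
$$f(W_i)+\delta_{ij}\ge f(W_i\cup\{(i,j)\})\ge f(W_{i-1}\cup\{(i,j)\})=f(W_{i-1})+t.$$
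Summing over $i$ gives $P\ge nt-\sum_i\delta_{ij}$. Now average over $j$. Each sender holds $nd/k=\ell d$ rows, so
$$P\ge nt-\frac1\ell\sum_ip(A_i)=nt-dP.$$
Thus $\beta(D,\tau_1)\ge n/(d+1)$. The ratio of the two rates is at least $\ell/((d+1)b)$, which tends to $k^{1-1/d}/(d+1)$ as $M\to\infty$. ∎

## Appendix B: Proof of Theorem 3

Identify the senders with the points of $\mathbb F_q^m$, and let $J\subseteq\mathbb F_q^m$. For $a\in J$, the clique $K_a$ has one message for each line $L$ through $a$. That message is held by the senders in $L\setminus\{a\}$. All cliques have the same level, so they do not interact.

The $(k-1)/d$ messages of $K_a$ are held by pairwise disjoint sets of senders. Each such set must transmit at least $t$ bits. Hence
$$\beta(D[K_a],\tau)=\frac{k-1}d.\tag{3}$$
To bound the joint rate, we apply Lemma 1 with $\mathbb F=\mathbb F_q$ and $w=1$.

*Part 1.* We use a multiplicity code [15]. Take $J=\mathbb F_q^m$. Let $\varphi$ be the polynomial of degree less than $q$ in each variable with $\varphi(a)=y_a$ for all $a$. Let $E_sy$ list the coefficients of total degree at most $m$ in $\varphi(s+\xi)$, viewed as a polynomial in $\xi$. There are $\binom{2m}m\le4^m$ of them.

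The restriction of $\varphi$ to a line $L$ through $a$ has degree at most $m(q-1)$. The senders in $L\setminus\{a\}$ specify it with multiplicity $m+1$ at $q-1$ points. Hermite interpolation recovers it, and hence $y_a$, linearly. So $\beta(D,\tau)\le4^mk$, and (3) gives
$$g\ge\frac{k-1}{4^m(q-1)}\ge\frac k{4^mq}.$$

For an arbitrary $k\ge2$, take $m=\lfloor\sqrt{\log_2k}\rfloor$ and $q=2^m$. Use only $2^{m^2}\ge k2^{-2m-1}$ of the senders. The gain is at least $k2^{-5m-1}$.

*Part 2.* Let $q=2^h$. Let $\mathcal L$ be the space of functions $\mathbb F_q^m\to\mathbb F_q$ that sum to zero on every line. This is a lifted code, and $\dim\mathcal L=(1-o(1))k$ [14]. We recall the argument.

Put $\nu=\lceil\log_2m\rceil$. Call $(a_1,\dots,a_m)\in\{0,\dots,q-1\}^m$ *good* if there are $\nu$ consecutive positions, among the $h$ binary positions, at which every $a_i$ has digit zero. The fraction of tuples that are not good is at most $(1-2^{-m\nu})^{\lfloor h/\nu\rfloor}$, which tends to zero.

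Restrict the monomial with a good exponent tuple to a line with parameter $z$. By Lucas' theorem, the result is a combination of powers $z^{b_1+\dots+b_m}$, where the binary digits of $b_i$ are dominated by those of $a_i$. Such a power sums to zero over $\mathbb F_q$ unless $\sum_ib_i$ is a positive multiple of $q-1$.

Multiplication by two modulo $q-1$ rotates binary digits. Rotating the common zero positions to the top gives numbers $b_i'$ with
$$\sum_ib_i'\le m(2^{h-\nu}-1)<q-1.$$
If $q-1$ divides $\sum_ib_i$, it also divides $\sum_ib_i'$, so all $b_i$ are zero. Every good monomial therefore lies in $\mathcal L$, which proves the dimension estimate.

Choose $J$ so that restriction to $J$ is an isomorphism from $\mathcal L$ onto $\mathbb F_q^J$. Given $y$, let $\varphi\in\mathcal L$ be its extension, and put $E_sy=\varphi(s)$. Then $y_a=\sum_{s\in L\setminus\{a\}}\varphi(s)$ for every line $L$ through $a$. So $\beta(D,\tau)\le k$, and (3) gives
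$$g\ge\frac{|J|}k\cdot\frac{k-1}d=(1-o(1))\frac kd.$$
Proposition 1 gives $g\le k/d$. ∎

## Appendix C: Proof of Theorem 4

The upper bound is in Proposition 1. For the lower bound, we define side-information by non-orthogonality, as in the graphs used in [11].

*The instance for $d\ge2$.* Choose a prime $q\equiv1\pmod d$ and an element $\zeta\in\mathbb F_q^*$ of order $d$. The vertices are the pairs $(A,u)$, where $A\subseteq[k]$, $|A|=d$ and $u\in(\mathbb F_q^*)^k$. Put $\tau(A,u)=A$. Receiver $(A,u)$ knows the message of another vertex $(A',u')$ exactly when
$$\sum_{s\in A'}u_s/u'_s\ne0.\tag{4}$$

Sender $s$ transmits $C_s=\sum_{(A,u):\,s\in A}x_{A,u}/u_s$. Receiver $(A,u)$ computes $\sum_su_sC_s$. The coefficient of $x_{A',u'}$ is the sum in (4), and the coefficient of its own message is $|A|\ne0$. Hence $\beta(D,\tau)\le k$.

*An acyclic set.* List the following $k$ vertices, all held by sender 1.

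- For $a=1,\dots,d-1$: take $A=[d]$ and $u_s=\zeta^{as}$.
- For $a=d+1,\dots,k$: take $A=[d-1]\cup\{a\}$, with $u_s=1-d$ for $d<s<a$ and $u_s=1$ otherwise.
- Finally: take $A=[d]$, with $u_s=1$ for $s\le d$ and $u_s=1-d$ for $s>d$.

No listed receiver knows an earlier listed message. Indeed, if the earlier vertex is of the first kind, the sum in (4) is a non-trivial character sum over $\mathbb Z_d$. If it is of the second kind, the sum is $(d-1)+(1-d)$.

*The converse.* In a task-based code, assign each bit to one sender from which it is decoded. That sender must hold the message. Let $t_{v,s}$ be the number of bits of $x_v$ assigned to $s$, so that $\sum_{s\in\tau(v)}t_{v,s}=t$. If none of $v_1,\dots,v_k$ knows an earlier one, the chain rule gives
$$p_s\ge\sum_{a=1}^kI(X_{v_a};C_s\mid X_{V\setminus\{v_1,\dots,v_a\}})\ge\sum_{a=1}^kt_{v_a,s}.\tag{5}$$

Permutations of the senders and coordinatewise scalings of $u$ preserve (4). Those that fix sender $s$ act transitively on the $|V|d/k$ vertices held by $s$. Average (5) over the images of our list under the symmetries that take sender 1 to sender $s$. This gives
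$$p_s\ge\frac{k^2}{d|V|}\sum_vt_{v,s},\qquad\text{and so}\qquad P\ge\frac{k^2}d\,t.$$
Hence $\beta^{\rm tb}(D,\tau)\ge(k/d)\beta(D,\tau)$.

*The case $d=1$.* Take the instance for $d=2$ and add all vertices $(\{s\},u)$, keeping rule (4). The same code has rate $k$.

In the last vertex of the list, replace $A$ by $\{1\}$. The list now has $k-1$ vertices held by two senders and one vertex held by a single sender. Averaging (5) over the two corresponding orbits and summing over $s$ gives
$$P\ge(k-1)\frac k2\,t+kt=\frac{k(k+1)}2\,t.$$
Hence $\beta^{\rm tb}(D,\tau)\ge\frac{k+1}2\beta(D,\tau)$. ∎

## References

[1] C. Thapa, L. Ong, S. J. Johnson, and M. Li, "Structural characteristics of two-sender index coding," arXiv:1711.08150.

[2] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

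[3] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[4] P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Distributed index coding," arXiv:1604.03204.

[5] M. Li, L. Ong, and S. J. Johnson, "Cooperative multi-sender index coding," arXiv:1701.03877.

[6] Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Capacity theorems for distributed index coding," arXiv:1801.09063.

[7] M. Tahmasbi, A. Shahrasbi, and A. Gohari, "Critical graphs in index coding," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 2, 2015.

[8] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

[9] C. Arunachala, V. Aggarwal, and B. S. Rajan, "On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1809.08116.

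[10] A. Porter and M. Wootters, "Embedded index coding," in *Proc. IEEE Inf. Theory Workshop*, 2019.

[11] I. Haviv, "Task-based solutions to embedded index coding," arXiv:1906.09794.

[12] I. Tamo, Z. Wang, and J. Bruck, "Zigzag codes: MDS array codes with optimal rebuilding," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[13] V. R. Cadambe, C. Huang, and J. Li, "Permutation code: Optimal exact-repair of a single failed node in MDS code based distributed storage systems," in *Proc. IEEE Int. Symp. Inf. Theory*, 2011.

[14] A. Guo, S. Kopparty, and M. Sudan, "New affine-invariant codes from lifting," in *Proc. Innovations in Theoretical Computer Science*, 2013.

[15] S. Kopparty, S. Saraf, and S. Yekhanin, "High-rate codes with sublinear-time decoding," *J. ACM*, vol. 61, no. 5, 2014.

[16] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, vol. 10, no. 4, 1997.

[17] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.
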